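# Equilibrium selection by backpropagation: learning rational expectations with deep residual networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents forecast a scalar variable that depends nonlinearly on their forecast and on independent, identically distributed states. Such a model can have a continuum of rational expectations equilibria, all of which pass the usual stability test. We show that backpropagation in a residual network with U-shaped skip connections selects one of them. Under smoothness and growth conditions, and a dominance condition like that of global games, the forecast function converges in mean square to the equilibrium that minimizes a potential state by state. In a logit coordination game this is the risk-dominant equilibrium. Convergence is almost sure, from any bounded initial belief with bounded first and second derivatives, if a layer is added whenever the sample doubles and learning pauses while the weights are very large. For small gains the pauses can be dropped, and a sufficiently deep fixed network comes arbitrarily close, in both cases with probability near one.

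*JEL classification:* C45; C62; D83; D84

*Keywords:* Adaptive learning; Neural networks; Rational expectations; Equilibrium selection; Global games

## 1. Introduction

The theory of adaptive learning has two tasks. It should explain how agents who do not know their economy can arrive at rational expectations. Where several equilibria exist, it should also say at which one they arrive. For linear models both questions are usually answered by a local stability condition, known as E-stability (cf. Bray and Savin, 1986; Marcet and Sargent, 1989; Evans and Honkapohja, 2001).

In nonlinear models the agents do not even know the functional form of an equilibrium, and a misspecified auxiliary model leads to incorrect beliefs (Kuan and White, 1994). Heinemann (2000) therefore gave them a neural network trained by backpropagation. He obtained necessary conditions for convergence and pointed out what remained unresolved. Learning may stop at a poor approximation. The available almost sure results need a projection facility, which the agents cannot be expected to design. Nothing was known about networks that grow while forecasts feed back into the data. Finally, his general reduced form admits multiple equilibria.

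The last difficulty is not removed by making the auxiliary model more flexible. Suppose that on some range of states both a low and a high forecast are self-fulfilling and stable. Then every threshold in that range at which forecasts switch from low to high defines an E-stable equilibrium. Chen and White (1998) give conditions under which nonparametric learning reaches rational expectations. Ashwin et al. (2025) derive stability conditions for neural network learning in dynamic models and use them to discriminate between equilibria in examples. To our knowledge, no existing result shows that backpropagation selects among equilibria that are all stable in the usual sense.

This paper proves such a result for Heinemann's general reduced form. The endogenous variable is scalar. The states are i.i.d., of any dimension, and have finite variance and a positive density with bounded logarithmic gradient. The feedback is smooth and is weaker than one for one at large forecasts. The auxiliary model is a particular deep residual network of logistic units, built around a bounded smooth initial belief. All its weights are trained by backpropagation with gain $\gamma/t$. The main findings are as follows.

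(a) Let the network gain one layer whenever the sample doubles, and let learning pause while the weights are very large. Then, almost surely, the systematic forecast error vanishes on logarithmic time average (Theorem 3.6).

(b) Suppose also that a dominance condition holds. Then the forecast function converges almost surely to a single equilibrium, the pointwise minimizer of a potential. This limit is independent of the initial belief, the gain constant, the noise and the distribution of states (Theorem 3.6).

(c) Without pauses, (a) and (b) hold with probability tending to one as $\gamma\to0$. Under the dominance condition, a sufficiently deep fixed network with a small gain ends up arbitrarily close to the selected equilibrium with high probability (Theorem 4.1).

For networks with one hidden layer we prove only a necessary condition. In the leading example it already excludes every threshold except the selected one (Proposition 4.2).

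The reason for the selection is simple. A network that imitates a jump is wrong on a thin band of states around the threshold. The band is rarely visited, but within it the forecast is very sensitive to the position of the threshold. The two effects offset each other. However thin the band, the threshold is pushed with a force proportional to the difference in potential between the two branches. The better branch therefore spreads outward from the states in which it is the only equilibrium.

This resembles the contagion argument for global games (Carlsson and van Damme, 1993; Morris and Shin, 2003), although nobody here has private information about the state. Potential criteria of the same type appear in Frankel et al. (2003) and, for games on networks, in Pęski (2025). The closest learning result is that of Steiner and Stewart (2008), who obtain contagion when players extrapolate with a given similarity function. Their outcomes generally differ from those of global games. Beggs (2015) lets players adjust thresholds directly in Bayesian games. Here neither a similarity function nor a threshold form is imposed. Condorelli and Furlan (2024) report from simulations that networks trained on random $2\times2$ games choose risk-dominant equilibria. Their setting differs from ours, but the force described above is a candidate explanation.

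Global optimality results for wide or deep networks typically use a loss that is convex in the output (e.g. Chizat and Bach, 2018; Lu et al., 2020). With multiple equilibria the relevant loss has several wells. We borrow the idea that layers near the identity supply functional derivatives (Bartlett et al., 2018; see Liu et al., 2026, for newly inserted layers). We combine it with two classical tools, inner variations (Giaquinta and Hildebrandt, 1996) and Young measures (Ball, 1989).

The next section describes the model and the network. Section 3 analyzes learning with a growing network. Section 4 turns to fixed depth and to a single hidden layer.

## 2. The model

### 2.1. The reduced form and its equilibria

The endogenous variable is determined by
$$p_t=G(p_t^e,x_t)+\varepsilon_t, \tag{1}$$
where the forecast $p^e_t\in\mathbb R$ is made after the state $x_t\in\mathbb R^k$ is observed. The letter $C$ denotes finite positive constants that may change from line to line. Two assumptions are maintained throughout.

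**(A1)** The pairs $(x_t,\varepsilon_t)$ are i.i.d., with $E[\varepsilon\mid x]=0$, $E[\varepsilon^2\mid x]\le C$ and $E|x|^2<\infty$. The state has a positive $C^1$ density $\rho$ on $\mathbb R^k$ with $|\nabla\log\rho|\le C$.

**(A2)** $G$ is $C^1$, with $|G_p|\le C$ and $|G|+|G_x|\le C(1+|p|)$. For some $\alpha<1$ we have $pG(p,x)\le\alpha p^2+C$.

States on the unit cube with a density that is positive and $C^1$ up to the boundary satisfy (A1) after a logit transformation. The last part of (A2) restricts only large forecasts, so $G_p$ may exceed one elsewhere.

Write
$$r(p,x)=p-G(p,x),\qquad W(p,x)=\int_0^p r(s,x)\,ds .$$
A zero of $r(\cdot,x)$ is called a *root* at $x$. A measurable function $\phi$ is a rational expectations equilibrium if $\phi(x)$ is a root for almost every $x$. By (A2), all roots lie in a fixed bounded interval, and
$$C^{-1}p^2-C\le W(p,x)\le C(1+p^2),\qquad |W_x(p,x)|\le C(1+p^2). \tag{2}$$
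Hence $W_*(x)=\min_pW(p,x)$ is attained at a root and is bounded and continuous.

Let $\mathcal R$ be the set of states at which $W(\cdot,x)$ has a unique minimizer $\phi^*(x)$ and $G_p(\phi^*(x),x)<1$. Let $\mathcal D$ be the union of those connected components of $\mathcal R$ that contain a state with only one root. Both sets are open, as verified in the proof of Proposition 3.5. The following dominance condition is used only where stated.

**(A3)** $P(x\in\mathcal D)=1$.

This is the counterpart of the condition in Carlsson and van Damme (1993), that a game be connected to a dominance region through games with the same risk-dominant action.

*Example.* Consider the binary choice model of Brock and Durlauf (2001). Let $p$ be the share of agents who invest. The gain from investing is $J(p-\frac12)+z$ less a private logistic cost, where $z=b'x+b_0$, $b\ne0$ and $J>4$. With $S(u)=1/(1+e^{-u})$,
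$$G(p,x)=S\big(J(p-\tfrac12)+z\big). \tag{3}$$
Roots solve $z=\log\frac p{1-p}-J(p-\frac12)$. So there is $\bar z>0$ such that there are three roots for $|z|<\bar z$ and one for $|z|>\bar z$. The highest root is smooth with $G_p<1$ on $z>-\bar z$, and the same holds for the lowest root on $z<\bar z$. Each $\tau\in(-\bar z,\bar z)$ thus gives an equilibrium $\phi_\tau$, equal to the highest root for $z>\tau$ and to the lowest otherwise.

With $P=p-\frac12$, the potential is $P^2/2-J^{-1}\log\cosh((JP+z)/2)$ plus a function of $x$. For $z>0$ and $P>0$ it is smaller at $P$ than at $-P$. For $z>0$ the highest root is also the only one with $P\ge0$, so it is the unique minimizer. The case $z<0$ is symmetric. Consequently $\mathcal D=\{z\neq0\}$, (A3) holds, and $\phi^*=\phi_0$ almost everywhere. This is the risk-dominant equilibrium: investment is high exactly when the median agent would invest under a uniform belief about $p$.

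### 2.2. Residual networks

Agents start from a belief $f_0$. It may be any $C^2$ function that is bounded together with its first two derivatives, for instance a logistic network with one hidden layer. Further layers are wrapped around it. Each layer adjusts the input of the previous model and then corrects its output:
$$f_j(x)=B_j\big(x,f_{j-1}(A_j(x))\big),\qquad j=1,\dots,m, \tag{4}$$
where
$$A_j(x)=x+q_jS\big(w_j\cdot(x,1)\big),\qquad B_j(x,p)=(1+a_j)p+c_jS\big(v_j\cdot(x,p,1)\big).$$
The *output weights* of layer $j$ are $o_j=(a_j,c_j,q_j)\in\mathbb R^{k+2}$. Its *hidden weights* are $h_j=(w_j,v_j)\in\mathbb R^{2k+3}$. All weights are collected in $\theta$, and the forecast is $f(x,\theta)=f_m(x)$. It is computed by the recursions
$$y_m=x,\quad y_{j-1}=A_j(y_j),\qquad s_0=f_0(y_0),\quad s_j=B_j(y_j,s_{j-1}), \tag{5}$$
which end with $s_m=f(x,\theta)$. This is a residual network with the skip connections of a U-Net (Ronneberger et al., 2015; see Williams et al., 2023, for the recursive form).

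Initially $o_j=0$. The initial hidden weights $h_j^0$ are independent, uniform on $H=[-1,1]^{2k+3}$, and independent of the data. Adding a layer therefore leaves the forecast unchanged. Growth of networks by appended units goes back to Fahlman and Lebiere (1990), and growth that preserves the function to Chen et al. (2016).

### 2.3. The function that learning minimizes

For a forecast function $F$, let $\|F\|^2=E[F(x)^2]$. In such expressions the expectation is over a fresh state, with $F$ held fixed. Define
$$V(F)=E\big[W(F(x),x)-W_*(x)\big]\ge0,$$
and write $V(\theta)=V(f(\cdot,\theta))$. When $p$ is generated by (1) with $p^e=f(x,\theta)$,
$$E\big[(p-f(x,\theta))\nabla_\theta f(x,\theta)\big]=-E\big[r(f(x,\theta),x)\nabla_\theta f(x,\theta)\big]=-\nabla V(\theta). \tag{6}$$
Heinemann (2000, Section 4) notes that the left side is not proportional to the gradient of the mean-squared error, and he treats the associated differential equation as a non-gradient system. Eq. (6) shows that it is a gradient system for a different function.

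**Lemma 2.1.** *We have $\|F\|^2\le C(1+V(F))$. Under (A3), $V(F)\le C\|F-\phi^*\|^2$, and $V(F_i)\to0$ implies $\|F_i-\phi^*\|\to0$.*

*Proof.* The first claim follows from (2). The second follows from Taylor's formula and $|W_{pp}|\le C$. For the third, $U_i=W(F_i,x)-W_*$ tends to zero in $L^1$. Along any subsequence on which $U_i\to0$ almost everywhere, (2) and uniqueness of the minimizer give $F_i\to\phi^*$ almost everywhere. Thus $F_i\to\phi^*$ in probability. Since $F_i^2\le C(1+U_i)$, the squares are uniformly integrable. ∎

## 3. Learning and selection of rational expectations

In period $t=1,2,\dots$ the network has $m_t$ layers and the forecast function is $F_t=f(\cdot,\theta_t)$. The depth is deterministic and nondecreasing, with $1\le m_t\le\bar m(1+\log t)$ for some $\bar m$. The weights of all $m_t$ layers are updated by backpropagation:
$$\theta_{t+1}=\theta_t+\gamma_t\big(p_t-f(x_t,\theta_t)\big)\nabla_\theta f(x_t,\theta_t). \tag{7}$$
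When weight vectors of different dates are compared, layers not yet in use are counted at their initial values. Put $d_t=|\theta_t-\theta_1|$, $V_t=V(\theta_t)$ and $\nabla V_t=\nabla V(\theta_t)$.

*Plain learning* uses $\gamma_t=\gamma/t$ with $\gamma>0$. To define *learning with pauses*, measure the size of a network with $m$ layers by
$$K=m+|\theta|+\prod_{j\le m}\lambda_j,\qquad \lambda_j=1+|o_j|(1+|h_j|),$$
where $|\theta|$ is the Euclidean norm of the weights in use. For an arbitrary $N>0$, set
$$\gamma_t=\frac\gamma t\,\mathbf 1\{K_t\le Nt^{1/100}\}. \tag{8}$$
This rule requires no knowledge of $G$ and never resets a weight. It also lets the weights diverge, as they must if a jump is to be approximated ever more closely at fixed depth.

### 3.1. Descent of the potential

**Lemma 3.1.** *With $X=1+|x|$ and a constant independent of $m$,*
$$|f|\le CK^3,\qquad|\nabla_\theta f|\le CK^9X,\qquad\|\nabla^2_\theta f\|\le CK^{23}X^2 .$$

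*Proof.* Suppose a nonnegative quantity passes once through the layers, and at layer $j$ is at most multiplied by $\lambda_j$ and increased by $R$. It then stays below $K(\text{initial value}+KR)$. From (5), $|y_j|\le CK^2X$ and $|s_j|\le CK^3$.

Let dots denote derivatives along a straight line of unit speed in $\theta$. On differentiating (5), the highest derivative of the propagated variable has a coefficient of norm at most $\lambda_j$. Since $S,S',S''$ are bounded, the remaining terms obey the following bounds, up to constants. Each row uses the rows above it.

| Quantity | Initial value | $R$ | Resulting bound |
|---|---|---|---|
| $\dot y_j$ | $0$ | $K^3X$ | $K^5X$ |
| $\dot s_j$ | $K^5X$ | $K^7X$ | $K^9X$ |
| $\ddot y_j$ | $0$ | $K^{13}X^2$ | $K^{15}X^2$ |
| $\ddot s_j$ | $K^{15}X^2$ | $K^{21}X^2$ | $K^{23}X^2$ |

In the last two rows the largest term is an output weight times $S''$ times the squared derivative of the argument of $S$. That derivative is $O(K^6X)$ in $A_j$ and $O(K^{10}X)$ in $B_j$. ∎

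These bounds justify the differentiation in (6). They also give $|\nabla V|\le CK^{12}$ and $\|\nabla^2V\|\le CK^{26}$.

To measure the departure of (7) from exact descent, let $\mathcal E_s$ be the smallest number in $[0,\infty]$ such that, for all $t\ge u\ge s$, we have $|\theta_{u+1}-\theta_u|\le\mathcal E_s$ and
$$\Big|\theta_t-\theta_u+\sum_{i=u}^{t-1}\gamma_i\nabla V_i\Big|\le\mathcal E_s,\qquad \Big|V_t-V_u+\sum_{i=u}^{t-1}\gamma_i|\nabla V_i|^2\Big|\le\mathcal E_s. \tag{9}$$
The next result is a martingale argument in the tradition of Robbins and Siegmund (1971).

**Proposition 3.2.** *Consider learning with pauses.*

*(a) For all $\gamma,N>0$ the following hold almost surely: $\mathcal E_1<\infty$ and $\mathcal E_s\to0$; $\sum_t\gamma_t|\nabla V_t|^2\le V_1+\mathcal E_1$; $V_t$ converges; $d_t=o(\sqrt{\log t})$; and learning is paused in only finitely many periods.*

*(b) There is an $N$ such that, for every $\eta>0$, the probability that $\mathcal E_1\le\eta$ and no pause ever occurs tends to one as $\gamma\to0$.*

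*Proof.* Let $g_t=(F_t(x_t)-p_t)\nabla_\theta f(x_t,\theta_t)$. Given the initial weights and the data before $t$, its mean is $\nabla V_t$ and its second moment is at most $CK_t^{24}$. Put $\zeta_t=\gamma_t(g_t-\nabla V_t)$ and $Q_t=K_t^{26}\gamma_t^2|g_t|^2$. By (8),
$$E\big[|\zeta_t|^2+(\nabla V_t\cdot\zeta_t)^2+Q_t\big]\le C\gamma^2N^{50}t^{-3/2}. \tag{10}$$
Moreover $\theta_{t+1}=\theta_t-\gamma_t\nabla V_t-\zeta_t$, and
$$V_{t+1}=V_t-\gamma_t|\nabla V_t|^2-\nabla V_t\cdot\zeta_t+R_t$$
with a finite Taylor remainder $R_t$.

If $Q_t\le1$, the step has length at most $K_t^{-2}$. Along it each $\lambda_j$ grows by a factor of at most $1+4/K_t$. Since $m_t\le K_t$, the size stays below $e^4K_t$, and so $|R_t|\le CQ_t$.

By (10), $\sum Q_t<\infty$ almost surely. The martingales $\sum\zeta_t$ (in $\ell^2$) and $\sum\nabla V_t\cdot\zeta_t$ converge almost surely. As $|\theta_{t+1}-\theta_t|^2\le Q_t$, it follows that $\mathcal E_1<\infty$ and $\mathcal E_s\to0$. For fixed $N$, (10) and the inequalities of Doob and Markov also show that $\mathcal E_1\to0$ in probability as $\gamma\to0$.

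The bound on $\sum\gamma_t|\nabla V_t|^2$ and the convergence of $V_t$ follow from (9) and $V\ge0$. By (9) and Cauchy–Schwarz, for $t\ge s$,
$$d_t\le d_s+\mathcal E_1+\Big(\gamma(1+\log t)\sum_{i\ge s}\gamma_i|\nabla V_i|^2\Big)^{1/2}. \tag{11}$$
Letting first $t$ and then $s$ tend to infinity gives $d_t=o(\sqrt{\log t})$.

Next, $\log\lambda_j$ is at most a constant times the distance of layer $j$ from its initial value. Therefore
$$K_t\le Cm_t\exp\big(C\sqrt{m_t}\,d_t\big). \tag{12}$$
The right side is $t^{o(1)}$, so pauses eventually cease. This proves (a).

If $\mathcal E_1\le1$, then (11) gives $d_t\le1+\sqrt{\gamma(V_1+1)(1+\log t)}$. By (12) there is an $N_0$, independent of $N$, such that on this event $K_t\le N_0t^{1/100}$ for all $t$ and all sufficiently small $\gamma$. Taking $N=N_0$ proves (b). ∎

On the event in (b), plain learning and learning with pauses have the same path.

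### 3.2. The gradient in the outer layers

A small gradient says little about a general network. In (4), however, the gradient in the outer layers is approximately a function of the forecast alone, whatever the inner layers contain.

For $h=(w,v)$ let $\chi_w(x)=S(w\cdot(x,1))$. For $\|F\|<\infty$ define the vector in $\mathbb R^{k+2}$
$$\Gamma(h,F)=\Big(E[rF],\ \ E\big[rS(v\cdot(x,F,1))\big],\ \ -E\big[W\nabla\chi_w+\chi_w(W_x+W\nabla\log\rho)\big]\Big),$$
where $r$, $W$ and $W_x$ are evaluated at $(F(x),x)$. No derivative of $F$ occurs in $\Gamma$.

**Lemma 3.3.** *There are $\eta_0,C>0$, depending only on $G$ and $\rho$, with the following property. Suppose that $h_j,\dots,h_m$ lie within distance one of $H$ and that $\sum_{i=j}^m|o_i|\le\eta\le\eta_0$. Then $F=f(\cdot,\theta)$ satisfies*
$$|\nabla_{o_j}V(\theta)-\Gamma(h_j,F)|\le C\eta(1+V(F)).$$

*Proof.* For $i\ge j$, the map $A_i-\mathrm{id}$ has $C^2$ norm at most $C|o_i|$. By the chain rule, $y_{j-1},\dots,y_m$, viewed as functions of $x$, are within $C\eta$ of the identity in $C^2$.

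Let $\Psi(x,s)$ be the output of (5) when the number $s$ replaces $s_{j-1}$. Induction over $B_j,\dots,B_m$ gives
$$|\Psi-s|\le C\eta(1+|s|),\qquad|\Psi_x|\le C\eta .$$
Since $F=\Psi(x,s_{j-1})$, for small $\eta_0$ we get $|s_{j-1}-F|\le C\eta(1+|F|)$. The derivative of the output with respect to $s_j$ is $1+O(\eta)$. Hence
$$\partial_{a_j}F=F+O(\eta(1+|F|)),\qquad\partial_{c_j}F=S(v_j\cdot(x,F,1))+O(\eta(1+|F|)).$$
Multiply by $r$, use $|r|\le C(1+|F|)$ and apply Lemma 2.1. This settles the first two components.

For the remaining components fix a unit vector $e$. We have $F(x)=\Psi(x,f_{j-1}(y_{j-1}(x)))$, and $q_j$ enters only through $y_{j-1}$. Define
$$\xi(x)=\big(Dy_{j-1}(x)\big)^{-1}e\,\chi_{w_j}(y_j(x)).$$
Comparing the derivatives of $F$ in $q_j$ and in $x$ gives the exact identity
$$e\cdot\nabla_{q_j}F=\xi\cdot\nabla_xF-\xi\cdot\Psi_x .$$
Now $r\nabla_xF=\nabla_x[W(F(x),x)]-W_x$. For given $\theta$ both $F$ and $\nabla_xF$ are bounded, and $\rho$ and $\nabla\rho$ are integrable. We may therefore integrate by parts:
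$$e\cdot\nabla_{q_j}V=-E\big[W\operatorname{div}\xi+\xi\cdot(W_x+W\nabla\log\rho)\big]-E[r\,\xi\cdot\Psi_x].$$
The field $\xi$ is within $C\eta$ of $e\chi_{w_j}$ in $C^1$. The claim follows from (2), (A1) and Lemma 2.1. ∎

### 3.3. Contagion

We need a variant of Cybenko's (1989) discrimination property that uses only bounded weights.

**Lemma 3.4.** *Let $\mu_0,\mu_1$ be finite signed measures on $\mathbb R^n$, and let $e\in\mathbb R^n$. Suppose that*
$$\int\chi\,d\mu_0+\int e\cdot\nabla\chi\,d\mu_1=0 \tag{13}$$
*for all $\chi(z)=S(w\cdot z+b)$ with $(w,b)\in[-1,1]^{n+1}$. Then (13) holds for every compactly supported $C^1$ function $\chi$.*

*Proof.* $S$ and $S'$ are bounded and holomorphic on the strip $|\operatorname{Im}u|<\pi/2$. For fixed $w$ the left side of (13) is thus analytic in $b$, and it vanishes for all real $b$. Differentiate in $b$, multiply by $e^{-isb}$ and integrate over $b$. The Fourier transform of $S'$ is $\pi s/\sinh(\pi s)$, which has no real zero. So (13) holds for $\chi(z)=e^{isw\cdot z}$, and every frequency is of the form $sw$. Fourier inversion gives (13) for smooth compactly supported $\chi$. Mollification gives the $C^1$ case. ∎

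Define
$$\Delta(F)=\sup_{h\in H}\ \inf_{h'\in\mathbb R^{2k+3}}\big(|h'-h|+|\Gamma(h',F)|\big)$$
and
$$L(F)=E\big[r(F(x),x)^2\big]+E\big[(F(x)-\phi^*(x))^2\,\mathbf 1_{\mathcal D}(x)\big].$$
Thus $\Delta$ is small when $\Gamma$ is small on a nearly dense set of hidden weights. The first term of $L$ is the squared systematic forecast error. The second is the squared distance from $\phi^*$ on $\mathcal D$.

**Proposition 3.5.** *If $\sup_iV(F_i)<\infty$ and $\Delta(F_i)\to0$, then $L(F_i)\to0$.*

*Proof.* The norms $\|F_i\|$ are bounded, so the laws of $(F_i(x),x)$ are tight. It suffices to treat a subsequence along which they converge weakly, say to $\mu$. Write $\mu(dp,dx)=\nu_x(dp)\rho(x)dx$ with probability measures $\nu_x$. This allows for ever faster oscillation of the $F_i$.

We use the following standard fact for $s=1,2$. Suppose that $|F_i|^s$ is uniformly integrable and that continuous functions $g_i$ with $|g_i|\le C(1+|p|^s)$ converge locally uniformly to $g$. Then $Eg_i(F_i(x),x)\to\int g\,d\mu$. By hypothesis, for every $h\in H$ there are $h^{(i)}\to h$ with $\Gamma(h^{(i)},F_i)\to0$.

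*Step 1: only roots survive.* The $|F_i|$ are uniformly integrable. The second component of $\Gamma$ therefore gives $\int rS(v\cdot(x,p,1))\,d\mu=0$ for all $v\in[-1,1]^{k+2}$. By Lemma 3.4 with $\mu_1=0$, the measure $r\mu$ is zero. For almost every $x$, then, $\nu_x$ is concentrated on the roots at $x$.

*Step 2: large forecasts are negligible.* By (A2) there is $\bar p$ with $p\,r(p,x)\ge C^{-1}p^2$ for $|p|\ge\bar p$. Let $\psi:\mathbb R\to[0,1]$ be continuous, equal to one on $[-\bar p,\bar p]$ and to zero for $|p|\ge\bar p+1$. Step 1 gives $E[rF_i\psi(F_i)]\to0$. The first component of $\Gamma$ gives $E[rF_i]\to0$. Subtracting, we obtain
$$E\big[F_i^2\,\mathbf 1\{|F_i|\ge\bar p+1\}\big]\to0.$$
So the $F_i^2$ are uniformly integrable. In particular $E[r(F_i,x)^2]\to\int r^2d\mu=0$.

*Step 3: the potential does not jump.* Define the bounded functions
$$\omega(x)=\int W(p,x)\,\nu_x(dp),\qquad\tilde\omega(x)=\int W_x(p,x)\,\nu_x(dp).$$
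By Step 2 we can pass to the limit in the last component of $\Gamma$. This gives
$$\int\big[\omega\nabla(\rho\chi)+\rho\chi\,\tilde\omega\big]dx=0$$
for $\chi=\chi_w$ with $w\in[-1,1]^{k+1}$. Lemma 3.4, applied to each coordinate, extends the identity to all compactly supported $C^1$ functions $\chi$. Since $\rho$ is positive and $C^1$, the product $\rho\chi$ ranges over the same class. Hence $\nabla\omega=\tilde\omega$ in the sense of distributions. After a change on a null set, $\omega$ is Lipschitz.

The continuous function $u=\omega-W_*$ is nonnegative. Almost everywhere it equals $\int(W-W_*)\,d\nu_x$.

*Step 4: zeros of $u$ spread.* Let $x_0\in\mathcal R$. By the implicit function theorem there are an open interval $I$ around $\phi^*(x_0)$ and a ball $\mathcal B$ around $x_0$ such that each $x\in\mathcal B$ has exactly one root in $I$. This root is $C^1$ in $x$ and satisfies $G_p<1$.

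The minimizer at $x_0$ is unique and all roots are bounded. After shrinking $\mathcal B$, the potential at any root outside $I$ therefore exceeds that at the root in $I$ by at least some $\kappa>0$. It follows that $\mathcal B\subset\mathcal R$, so $\mathcal R$ and $\mathcal D$ are open. On $\mathcal B$ the function $\phi^*$ is $C^1$ and $\nabla W_*=W_x(\phi^*(x),x)$.

Let $\ell(x)=1-\nu_x(\{\phi^*(x)\})$. Almost everywhere on $\mathcal B$,
$$u\ge\kappa\ell,\qquad|\nabla u|=\Big|\int\big[W_x(p,x)-W_x(\phi^*(x),x)\big]\nu_x(dp)\Big|\le C\ell .$$
Hence $|\nabla u|\le(C/\kappa)u$. For every $\sigma>0$ the function $\log(u+\sigma)$ is then Lipschitz on $\mathcal B$ with constant $C/\kappa$. Letting $\sigma\to0$ shows that if $u$ vanishes at one point of $\mathcal B$, it vanishes on all of $\mathcal B$. The zeros of $u$ thus form an open and closed subset of $\mathcal R$.

If $x_0\in\mathcal R$ has only one root, compactness shows that nearby states have no root outside $I$. By Step 1, $u=0$ near $x_0$. Therefore $u=0$ on $\mathcal D$, which means that $\nu_x$ is the point mass at $\phi^*(x)$ for almost every $x\in\mathcal D$.

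Finally, $E[\chi(x)(F_i-\phi^*)^2]\to0$ for every continuous $\chi$ with compact support in $\mathcal D$. Uniform integrability extends this to $\chi=\mathbf 1_{\mathcal D}$. ∎

Step 3 is the Weierstrass–Erdmann corner condition, or Maxwell's equal area rule. Forecasts can switch between two branches only where the integral of $p-G(p,x)$ from one branch to the other is zero.

### 3.4. Convergence

The preceding results combine to give the main theorem.

**Theorem 3.6.** *Assume (A1) and (A2). Let the network (4) have depth $m_t=1+\lfloor\log_2t\rfloor$ and any initial belief $f_0$ as in Section 2.2. Under learning with pauses, for all $\gamma,N>0$, the following hold almost surely.*

*(a) Forecasts become rational, and agree with $\phi^*$ on $\mathcal D$, on logarithmic average:*
$$\frac1{\log T}\sum_{t\le T}\frac{L(F_t)}t\to0 .$$

*(b) If (A3) holds, then $\|F_t-\phi^*\|\to0$.*

*Under plain learning the same conclusions hold with a probability that tends to one as $\gamma\to0$.*

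*Proof.* Call the periods $2^{i-1}\le t<2^i$, in which the depth is $i$, epoch $i$. Fix a rational $\sigma>0$ and an integer $n$. Call epoch $i\ge n$ *good* if every point of $H$ lies within $\sigma$ of one of $h^0_{i-n+1},\dots,h^0_i$.

The probability $\pi_n$ that an epoch is not good tends to zero as $n\to\infty$. Apply the strong law of large numbers to each residue class of $i$ modulo $n$. It shows that the other epochs have asymptotic frequency $\pi_n$ almost surely. We work on a path where this holds for all $\sigma$ and $n$, and where Proposition 3.2(a) holds.

In period $u=2^{i-n}$ the layers $i-n+1,\dots,i$ are still at their initial values. For $t$ in epoch $i$, (9) gives
$$|\theta_t-\theta_u|\le\mathcal E_u+\Big(\gamma n\sum_{s\ge u}\gamma_s|\nabla V_s|^2\Big)^{1/2},$$
and this tends to zero as $i\to\infty$. Since $V_t$ is bounded, Lemma 3.3 applies to each of the outer $n$ layers with an error that tends to zero. In good epochs, therefore,
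$$\Delta(F_t)\le\sigma+|\nabla V_t|+o(1).$$

Pauses cease, so $\sum_t|\nabla V_t|^2/t<\infty$. The periods with $|\nabla V_t|>\sigma$ thus have logarithmic density zero. The sum of $1/t$ over an epoch tends to $\log2$. Hence the periods with $\Delta(F_t)>3\sigma$ have upper logarithmic density at most $\pi_n$. As $n$ is arbitrary, this density is zero.

By Proposition 3.5, for every $\delta>0$ there is $\sigma$ such that $V(F)\le\sup_tV_t$ and $\Delta(F)\le3\sigma$ imply $L(F)\le\delta$. Also $L(F_t)\le C(1+V_t)$ is bounded. This proves (a).

Under (A3), (a) gives $\liminf\|F_t-\phi^*\|=0$, and so $\liminf V_t=0$ by Lemma 2.1. Because $V_t$ converges, it converges to zero. Lemma 2.1 then gives (b). The claim for plain learning follows from Proposition 3.2(b). ∎

Return to example (3). Every $\phi_\tau$ satisfies $G_p<1$ in each state, and hence the condition $E[G_p-1]<0$ reported by Heinemann (2000). It is also locally stable for any auxiliary model $\phi_\tau(x)+\theta'\psi(x)$ with bounded, linearly independent regressors, since the Hessian $E[(1-G_p)\psi\psi']$ of $V$ at $\theta=0$ is positive definite. Yet for $\tau\ne0$ the network abandons $\phi_\tau$ and converges to $\phi_0$, however small $\|f_0-\phi_\tau\|$ may be. E-stability is thus not sufficient for learnability, even locally in mean square.

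The theorem also excludes sunspots in this static model. Suppose (A3) holds, and append variables that do not enter $G$, in such a way that (A1) holds for the enlarged state. Then (A3) continues to hold and $\phi^*$ does not depend on the new variables. Agents unlearn any initial belief in them, in contrast to the dynamic model of Woodford (1990).

## 4. Other networks

### 4.1. Fixed depth

Growth keeps the outer layers close to the identity. In a fixed network this property is gradually lost: at distance $d$ from the initial weights, only about $d^{-2}$ outer layers are certain to retain it. The resulting lower bound on the gradient is of order $1/d$. This is just enough, because the integral of $1/d$ diverges at zero.

**Theorem 4.1.** *Assume (A1)–(A3), and fix $f_0$ as in Section 2.2 and $\delta>0$. There is $m_0$ such that for every fixed depth $m\ge m_0$ there is $\gamma_0>0$ with the following property. Under plain learning with $\gamma\le\gamma_0$,*
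$$P\big(\|F_t-\phi^*\|\le\delta\text{ for all sufficiently large }t\big)\ge1-\delta .$$
*The depth $m_0$ depends on $f_0$ only through an upper bound on $V(f_0)$.*

*Proof.* By Lemma 2.1 choose $\beta\in(0,1)$ such that $V(F)\le2\beta$ implies $\|F-\phi^*\|\le\delta$. Fix $\bar V\ge V(f_0)+1$. By Proposition 3.5 and Lemma 2.1 there is $\sigma\in(0,1)$ such that $\Delta(F)>4\sigma$ whenever $\beta\le V(F)\le\bar V$. For each such $F$ there is thus $h^*\in H$ with
$$|\Gamma(h,F)|>2\sigma\quad\text{whenever }|h-h^*|\le2\sigma. \tag{14}$$

Divide $H$ into finitely many equal cubes of diameter at most $\sigma$. By the strong law there are $\kappa>0$ and $n_0$, independent of $m$, such that the following event has probability at least $1-\delta/2$: for every $n$ with $n_0\le n\le m$, each cube contains the initial hidden weights of at least $\kappa n$ of the outer $n$ layers. We work on this event.

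Choose $\eta\le\min(\sigma,\eta_0)$ so small that the error in Lemma 3.3 is at most $\sigma$ when $V\le\bar V$. If $d_t\le\eta/\sqrt n$, the outer $n$ layers satisfy $\sum|o_j|\le\eta$ and $|h_j-h_j^0|\le\sigma$. Apply (14) to those of them that started in the cube containing $h^*$. For $n_0\le n\le m$ we obtain
$$\beta\le V_t\le\bar V,\quad d_t\le\eta/\sqrt n\quad\Longrightarrow\quad|\nabla V_t|\ge\sigma\sqrt{\kappa n}. \tag{15}$$

Choose an integer $I$ with $I\sigma\eta\sqrt\kappa/4>\bar V$. Put $m_0=4^In_0$, and $R_i=\eta/\sqrt{4^in_0}$ for $0\le i\le I$. Let $m\ge m_0$. By Proposition 3.2(b), if $\gamma$ is small, then with probability at least $1-\delta/2$ there is no pause and $\mathcal E_1\le\min(\beta,R_I/8)$. We work on this event too. On it,
$$V_t\le\bar V\text{ for all }t,\qquad\sum_t\gamma_t|\nabla V_t|^2\le\bar V. \tag{16}$$

Suppose that $V_t\ge\beta$ for all $t$. Let $T_i$ be the first period with $d_t>R_i$, so that $T_I\le\dots\le T_0$. Since $\sum\gamma_t=\infty$, (15) and (16) show that $T_0$ is finite. For $i<I$ we have $d_{T_{i+1}}\le R_i/2+\mathcal E_1$. Hence, by (9),
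$$\sum_{T_{i+1}\le t<T_i}\gamma_t|\nabla V_t|\ge R_i/2-2\mathcal E_1\ge R_i/4 .$$
In these periods (15) gives $|\nabla V_t|\ge\sigma\eta\sqrt\kappa/R_i$. Each of the $I$ disjoint intervals therefore contributes at least $\sigma\eta\sqrt\kappa/4$ to the sum in (16). This contradicts the choice of $I$.

So $V_u<\beta$ for some $u$. By (9), $V_t\le2\beta$ for all $t\ge u$. ∎

A fixed network may still have poor rest points. The theorem shows that, with enough depth and a small gain, learning is unlikely to end at one.

### 4.2. One hidden layer

The force on the threshold is also present in the network studied by Heinemann (2000),
$$f(x,\theta)=c_0+\sum_{j\le m_t}c_jS\big(w_j\cdot(x,1)\big). \tag{17}$$
Here $m_t$ is the number of hidden units. It may be constant or grow, subject to the conditions at the start of Section 3. The weights of period 1 are arbitrary and fixed. Later units enter with $c_j=0$ and with $w_j$ chosen in a fixed bounded set independently of the data.

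**Proposition 4.2.** *Assume (A1) and (A2), and let (17) be trained by plain learning with any $\gamma>0$. Almost surely, if $\|F_t-\phi\|\to0$ for some $\phi$, then*
$$M(\phi):=E\big[W_x(\phi(x),x)+W(\phi(x),x)\nabla\log\rho(x)\big]=0 .$$
*In example (3), the probability of converging to any of the equilibria $\phi_\tau$ with $\tau\ne0$ is zero.*

*Proof.* Redefine $K=m+|\theta|$. The bounds of Lemma 3.1 and (12) are then immediate for (17), and the proof of Proposition 3.2 applies.

Consider first learning with pauses. The shift $x\mapsto x+se$, with $|e|=1$, is reproduced by changing the biases at speed at most $|\theta|$. Integration by parts as in Lemma 3.3 shows that the derivative of $V$ along this shift is $-e\cdot M(F)$. Hence
$$|M(F_t)|\le|\theta_t|\,|\nabla V_t| .$$
By Proposition 3.2(a), $|\theta_t|^2=O(\log t)$ and $\sum|\nabla V_t|^2/t<\infty$. Since $\sum1/(t\log t)$ diverges, $\liminf|M(F_t)|=0$. By (2), $M$ is continuous in mean square, so $M(\phi)=0$.

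For plain learning let $Y_t=\gamma t^{-1}|p_t-F_t(x_t)|(1+|x_t|)$. Its conditional mean is at most $C\gamma(1+\|F_t\|)/t$. A series of nonnegative terms converges almost surely on the event where the series of their conditional means converges. On the event $\sup_t\|F_t\|<\infty$ we thus have $\sum Y_t/(1+\log t)^2<\infty$, and so $\sum_{s\le t}Y_s=O(\log^2t)$.

In period $t$ each $c_j$ moves by at most $Y_t$, and each $w_j$ by at most $|c_j|Y_t$. So $K_t$ grows at most like a power of $\log t$. The path then coincides with that of learning with pauses for some integer $N$, and the first claim follows.

In the example, let $e=b/|b|$. Because $W_p=0$ at roots, on either side of $\{z=\tau\}$ we have
$$\nabla[\rho W(\phi_\tau(x),x)]=\rho W_x+W\nabla\rho.$$
Integrating along lines parallel to $e$ gives
$$e\cdot M(\phi_\tau)=\int_{\{z=\tau\}}\big(W^{\rm low}-W^{\rm high}\big)\rho\,dS,$$
where the superscripts denote the values at the lowest and highest root. For $\tau\ne0$ one of these roots is the unique minimizer, so the integral is not zero. ∎

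## 5. Conclusions

With a scalar endogenous variable and a static reduced form, backpropagation under forecast feedback descends a potential. In the network (4) the outer layers can correct forecasts and can also move the boundaries between regimes. The first ability removes systematic errors. The second eliminates equilibria in which the potential jumps. Under the dominance condition only one equilibrium remains, and learning finds it without a projection facility. In the coordination example it is the equilibrium that the global games criterion would choose.

Some condition like (A3) is needed for selection. Suppose that $G$ does not depend on $x$, that $\varepsilon=0$, and that $f_0$ is constant at a stable root which does not minimize $W$. Then no forecast error ever occurs and no weight changes. The theorems likewise do not determine the outcome on a component of $\mathcal R$ without a dominance region, such as may arise for the middle one of three stable branches.

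No rate of convergence and no explicit bound on $m_0$ has been obtained, because Proposition 3.5 rests on compactness. For one hidden layer, convergence to the selected equilibrium remains open. Models with lagged endogenous variables or with expectations of future values generally have no potential and will need a different argument.

## References

Ashwin, J., Beaudry, P., Ellison, M., 2025. Neural network learning for nonlinear economies. Journal of Monetary Economics 149, 103723.

Ball, J.M., 1989. A version of the fundamental theorem for Young measures. In: PDEs and Continuum Models of Phase Transitions. Springer, Berlin, pp. 207–215.

Bartlett, P.L., Evans, S.N., Long, P.M., 2018. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012.

Beggs, A.W., 2015. Learning in monotone Bayesian games. Discussion Paper 737, Department of Economics, University of Oxford.

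Bray, M.M., Savin, N.E., 1986. Rational expectations equilibria, learning, and model specification. Econometrica 54, 1129–1160.

Brock, W.A., Durlauf, S.N., 2001. Discrete choice with social interactions. Review of Economic Studies 68, 235–260.

Carlsson, H., van Damme, E., 1993. Global games and equilibrium selection. Econometrica 61, 989–1018.

Chen, T., Goodfellow, I., Shlens, J., 2016. Net2Net: accelerating learning via knowledge transfer. International Conference on Learning Representations.

Chen, X., White, H., 1998. Nonparametric adaptive learning with feedback. Journal of Economic Theory 82, 190–222.

Chizat, L., Bach, F., 2018. On the global convergence of gradient descent for over-parameterized models using optimal transport. Advances in Neural Information Processing Systems 31.

Condorelli, D., Furlan, M., 2024. Deep learning to play games. arXiv:2409.15197.

Cybenko, G., 1989. Approximation by superpositions of a sigmoidal function. Mathematics of Control, Signals, and Systems 2, 303–314.

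Evans, G.W., Honkapohja, S., 2001. Learning and Expectations in Macroeconomics. Princeton University Press, Princeton.

Fahlman, S.E., Lebiere, C., 1990. The cascade-correlation learning architecture. Advances in Neural Information Processing Systems 2.

Frankel, D.M., Morris, S., Pauzner, A., 2003. Equilibrium selection in global games with strategic complementarities. Journal of Economic Theory 108, 1–44.

Giaquinta, M., Hildebrandt, S., 1996. Calculus of Variations I. Springer, Berlin.

Heinemann, M., 2000. Adaptive learning of rational expectations using neural networks. Journal of Economic Dynamics and Control 24, 1007–1026.

Kuan, C.-M., White, H., 1994. Adaptive learning with nonlinear dynamics driven by dependent processes. Econometrica 62, 1087–1114.

Liu, Z., Zhang, J., Zhang, Y., Tan, G., Gao, X., Liu, F., Cheng, D., 2026. Quantifying depth sufficiency in residual neural networks: a first-order criterion. arXiv:2608.14664.

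Lu, Y., Ma, C., Lu, Y., Lu, J., Ying, L., 2020. A mean-field analysis of deep ResNet and beyond: towards provable optimization via overparameterization from depth. arXiv:2003.05508.

Marcet, A., Sargent, T.J., 1989. Convergence of least squares learning mechanisms in self-referential linear stochastic models. Journal of Economic Theory 48, 337–368.

Morris, S., Shin, H.S., 2003. Global games: theory and applications. In: Advances in Economics and Econometrics, Vol. 1. Cambridge University Press, Cambridge, pp. 56–114.

Pęski, M., 2025. Random utility coordination games on networks. Theoretical Economics 20, 583–622.

Robbins, H., Siegmund, D., 1971. A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics. Academic Press, New York, pp. 233–257.

Ronneberger, O., Fischer, P., Brox, T., 2015. U-Net: convolutional networks for biomedical image segmentation. In: Medical Image Computing and Computer-Assisted Intervention. Springer, Cham, pp. 234–241.

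Steiner, J., Stewart, C., 2008. Contagion through learning. Theoretical Economics 3, 431–458.

Williams, C., Falck, F., Deligiannidis, G., Holmes, C., Doucet, A., Syed, S., 2023. A unified framework for U-Net design and analysis. arXiv:2305.19638.

Woodford, M., 1990. Learning to believe in sunspots. Econometrica 58, 277–307.
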